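\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\gb}{\mathbf{g}_{\mathrm{band}}}
\newcommand{\ws}{\mathbf{w}^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}

\title{A Convex Potential for Learning Halfspaces\\ with Massart Noise}
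\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kontonis, Tzamos and Zarifis proved that halfspaces are efficiently
learnable under Massart noise whenever the planar projections of the example
distribution have well-behaved densities. We give a short, elementary proof of
their theorem, under the same assumptions and within the same sample bound.
We add two Perceptron steps, one on an example near the current hyperplane and a
smaller one on an unfiltered example. On the whole unit ball, their sum makes as
much progress toward the target as a subgradient step on an explicit \emph{convex}
function, up to a small error. As a result, the average of the iterates is accurate.
There is no surrogate loss, warm start, or validation step.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A halfspace is a classifier $h_{\bw}(\bx)=\sign(\ip{\bw}{\bx})$ on $\R^d$; we take
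$d\ge2$ throughout. In the Massart model~\cite{MN06}, the label of a point is
corrupted with a probability that may depend on the point in any way, but that stays
away from $1/2$.

\begin{definition}[Learning with Massart noise]
Let $\ws$ be an unknown unit vector and let $0\le\eta<1/2$. An example
$(\bx,y)\sim\D$ consists of a point $\bx\sim\D_{\bx}$ and the label $h_{\ws}(\bx)$,
flipped with an unknown probability $\eta(\bx)\le\eta$. Given independent examples
and $\eps\in(0,1)$, the learner must find $\bw$ such that
$\err(\bw):=\pr[h_{\bw}(\bx)\ne h_{\ws}(\bx)]\le\eps$.
\end{definition}

The first efficient algorithms for this problem needed a uniform marginal or a fixed
noise rate~\cite{ABHU15,ABHZ16,YZ17}. Diakonikolas, Kontonis, Tzamos and
Zarifis~\cite{DKTZ20} removed both restrictions by analyzing the stationary points of
a non-convex loss. We show that their theorem also follows from the basic
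telescoping argument of convex optimization.

\subsection{Our Results}

We work with the same class of marginals.

\begin{definition}[Bounded distributions~\cite{DKTZ20}]\label{def:bounded}
Let $U,R>0$ and $t:(0,1)\to\R_+$. A distribution on $\R^d$ with mean zero and identity
covariance is \emph{$(U,R,t)$-bounded} if its projection onto each two-dimensional
subspace has a density which
(i) is at least $1/U$ on the disk of radius $R$ about the origin,
(ii) is at most $U$ everywhere, and
(iii) for each $\eps\in(0,1)$, gives mass at most $\eps$ to the points of norm at
least $t(\eps)$.
\end{definition}

\begin{theorem}[Main theorem of~\cite{DKTZ20}]\label{thm:main}
Suppose that $\D_{\bx}$ is $(U,R,t)$-bounded. There is an algorithm that uses
$m=\poly(U/R,\,t(\eps/2),\,1/(1-2\eta))\cdot O(d/\eps^4)$ examples and $\poly(m)$ time,
and with probability at least $9/10$ returns $\bw$ with $\err(\bw)\le\eps$.
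\end{theorem}

Our contribution is a simpler proof, through a different algorithm.
Theorem~\ref{thm:detailed} gives the precise guarantee. It meets the explicit sample
bound of~\cite[Theorem~4.1]{DKTZ20}, with $(1-2\eta)^{-8}$ in place of
$(1-2\eta)^{-10}$, in time linear in the size of the sample. Confidence $1-\delta$ costs
a factor $O(\log(1/\delta))$, as it does in their algorithm. We do not treat their
separate extension to strong Massart noise.

Isotropic log-concave distributions satisfy Definition~\ref{def:bounded} with absolute
constants $U,R$ and $t(\eps)=O(\log(2/\eps))$~\cite{LV07}. For them we therefore
recover the bound $\widetilde O(d/\eps^4)\cdot\poly(1/(1-2\eta))$.

\subsection{Technical Overview}

Let $\bw$ lie in the unit ball, and let $\bw^\perp$ be its component orthogonal to
$\ws$. A small step along a random vector $\bg$ brings $\bw$ closer to $\ws$ at the rate
$\E\ip{\bg}{\ws-\bw}$. Consider two ways of choosing the example in the Perceptron step
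$\bg=y\bx$.

If $\bx$ is drawn from a thin band around the current hyperplane, the rate is at least
a multiple of $\|\bw^\perp\|$, up to an error of the order of the width. This pulls $\bw$
toward the \emph{line} through $\ws$. However, the bound does not tell $\ws$ from $-\ws$ or
from $\mathbf 0$, so it allows the iterates to cancel when they are averaged.

If $\bx$ is not filtered at all, the rate is at least a multiple of $1-\ip{\bw}{\ws}$,
minus $\|\bw^\perp\|$. This pushes $\bw$ along the line in the correct direction, but it
may also push $\bw$ off the line.

The possible loss of the second step has the same form as the gain of the first. Hence
a weighted sum of the two has a rate of at least a multiple of
\[
\Psi(\bw)=\|\bw^\perp\|+\mu\,(1-\ip{\bw}{\ws})
\]
for some $\mu>0$, again up to the width of the band. The function $\Psi$ is convex, and on
the unit ball it vanishes only at $\ws$. We can therefore start at the origin and return
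the average iterate.

\subsection{Related and Prior Work}

\paragraph{Proofs via Stationary Points}
The proof in~\cite{DKTZ20} has four parts: a lower bound on the gradient of a sigmoid
loss, a bound on its Hessian, a convergence theorem for non-convex SGD on the sphere, and
a validation step over all iterates and their negatives. Later work on related problems
keeps this outline~\cite{GKSV23,LZ23,Zhe26}. Here Lemma~\ref{lem:structural} replaces the
first part, and one telescoping sum replaces the other three. From~\cite{DKTZ20} we
borrow Claim~\ref{clm:basic}(a) and the idea of comparing favorable and unfavorable
rectangles in a band.

\paragraph{Proofs via Regret Bounds}
The closest works are those of Zhang, Shen and Awasthi~\cite{ZSA20} and of Zhang and
Li~\cite{ZL21}, which build on margin-based sampling~\cite{BBZ07}. The observation that
a regret bound for band updates controls the angle to the target is from~\cite{ZSA20}.
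The band update $y\bx$, and a lower bound on its correlation with $\ws$, appear
in~\cite{ZL21}. Both papers average iterates only after confining them to a region that
excludes $-\ws$, and both need a separate procedure to find this region.
In~\cite{ZL21}, that procedure uses random signs, repeated trials and validation.
In~\cite{ZSA20}, it estimates $\E[y\bx]$, as in Servedio's averaging
algorithm~\cite{Ser99}, and turns the estimate into a constraint. Both algorithms then run
in phases. They achieve a better dependence on $\eps$ than we do, but they assume
log-concavity or sub-exponential tails, and so do not cover Definition~\ref{def:bounded}.

Thus each of our two steps is known. What we believe to be new is that their sum obeys a
single inequality on the entire ball, with a convex right-hand side. This removes the
initialization, the phases and the sign test, and lets us work with expectations and
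second moments only.

\paragraph{Comparison to the Distribution-Free Setting}
Short Perceptron-style analyses are known for Massart halfspaces with a
margin~\cite{CKST24,DZ24}. They give $\pr[h_{\bw}(\bx)\ne y]\le\eta+\eps$, which does not
imply that $\err(\bw)$ is small.

\section{Preliminaries}

Norms are Euclidean, $\theta(\bu,\bv)\in[0,\pi]$ is the angle between two nonzero vectors,
and $\bw^\perp=\bw-\ip{\bw}{\ws}\ws$. From now on $\D_{\bx}$ is $(U,R,t)$-bounded, and
\[
b=1-2\eta,\qquad \tau=t(\eps/2),\qquad \kappa=\frac{bR}{8U},\qquad \mu=\frac{b}{64U\tau}.
\]
We use the noise model only through the inequality
\begin{equation}\label{eq:noise}
\E[\,y\ip{\ws}{\bx}\mid\bx\,]=(1-2\eta(\bx))\,|\ip{\ws}{\bx}|\ \ge\ b\,|\ip{\ws}{\bx}|.
\end{equation}
The parameters always satisfy
\begin{equation}\label{eq:params}
U\ge1,\qquad R^3\le U,\qquad 2\pi U\tau^2\ge1 .
\end{equation}
The first relation follows from (i) and (ii). For the second, isotropy and (i) give
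$1\ge\E|x_1|\ge4R^3/(3U)$. The third holds by (ii), since the disk of radius $\tau$ has
mass at least $1/2$. In particular, $\kappa\le1$.

\begin{claim}\label{clm:basic}
(a) Every $\bw\ne\mathbf0$ satisfies $\err(\bw)\le U\tau^2\,\theta(\bw,\ws)+\eps/2$.
\ (b) $\E[y\ip{\ws}{\bx}]\ge\mu$.
\end{claim}

\begin{proof}
Project onto a plane containing $\ws$ and, for (a), also $\bw$. The mass outside the disk
of radius $\tau$ is at most $\eps/2$. Inside the disk, the two halfspaces disagree on two
sectors of total area $\tau^2\theta(\bw,\ws)$, which proves (a). The strip
$|\ip{\ws}{\bx}|\le1/(16U\tau)$ meets the disk in area at most $1/(4U)$, so the whole strip
has mass at most $1/4+\eps/2\le3/4$. Hence $\E|\ip{\ws}{\bx}|\ge1/(64U\tau)$, and (b)
follows from~\eqref{eq:noise}.
\end{proof}

\section{Main Structural Result: A Convex Potential on the Ball}\label{sec:structural}

Fix a width $0<\sigma\le R/2$. We first check that the points of a band are spread out
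along it.

\begin{claim}\label{clm:band}
Let $\bu,\bv$ be orthonormal, and let $B$ be the event $|\ip{\bu}{\bx}|\le\sigma$. Then
\[
\E\big[\,|\ip{\bv}{\bx}|\,\ind_B\big]\ \ge\ \frac{R}{4U}\,\big(\pr[B]+R\sigma\big).
\]
\end{claim}

\begin{proof}
Work in the plane of $\bu$ and $\bv$, and put $z=\ip{\bv}{\bx}$ and $s=R/(4U)\le R/4$.
Within the band, $|z|-s$ is negative only on the rectangle $|z|<s$, where its integral with
respect to area is $-2\sigma s^2$. On the two rectangles $s\le|z|\le s+R/2$ its integral is
$\sigma R^2/2$. These two rectangles lie in the disk of radius $R$, because
$(3/4)^2+(1/2)^2<1$. By (i) and (ii),
\[
\E[(|z|-s)\ind_B]\ \ge\ \frac{\sigma R^2}{2U}-2U\sigma s^2
=\frac{3\sigma R^2}{8U}\ \ge\ sR\sigma .\qedhere
\]
\end{proof}

We now define the update at a point $\bw$ of the unit ball. Write $\bw=\|\bw\|\bu$ with
$\bu$ a unit vector, taking $\bu=\mathbf e_1$ if $\bw=\mathbf0$. Draw
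$n=\lceil1/(R\sigma)\rceil$ fresh examples $(\bx^{(i)},y^{(i)})$. Let
$\gb=y^{(i)}\bx^{(i)}$ for the first $i$ with $|\ip{\bu}{\bx^{(i)}}|\le\sigma$, and let
$\gb=\mathbf0$ if there is no such $i$. The update is
\begin{equation}\label{eq:update}
\bg(\bw)=\gb+\kappa\,y^{(1)}\bx^{(1)} .
\end{equation}

\begin{lemma}[Progress everywhere]\label{lem:structural}
Let $\Psi(\bw)=\|\bw^\perp\|+\mu\,(1-\ip{\bw}{\ws})$. For every $\bw$ with $\|\bw\|\le1$,
\[
\E\ip{\bg(\bw)}{\ws-\bw}\ \ge\ \kappa\,\Psi(\bw)-2\sigma .
\]
\end{lemma}

\begin{proof}
We begin with the band term. Let $B$ be the event $|\ip{\bu}{\bx}|\le\sigma$ and let
$p=\pr[B]$. Summing over the index of the first example in the band gives
\[
\E[\gb]=c\,\E[y\bx\ind_B],\qquad\text{where } c=1+(1-p)+\dots+(1-p)^{n-1}.
\]
Since $cp=1-(1-p)^n$ and $cR\sigma\ge c/n\ge(1-p)^n$, we have $cp\le1\le c\,(p+R\sigma)$.

Write $\ws=\cos\theta\,\bu+\sin\theta\,\bv$, with $\theta\in[0,\pi]$ and $\bv$ a unit vector
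orthogonal to $\bu$. On $B$ we have $|\ip{\ws}{\bx}|\ge\sin\theta\,|\ip{\bv}{\bx}|-\sigma$.
By~\eqref{eq:noise} and Claim~\ref{clm:band},
\[
\E\ip{\gb}{\ws}\ \ge\ cb\Big(\sin\theta\,\frac{R}{4U}\,(p+R\sigma)-\sigma p\Big)
\ \ge\ 2\kappa\sin\theta-\sigma .
\]
Moreover, $\ip{\gb}{\bw}\le\sigma$ always, and $\|\bw^\perp\|=\|\bw\|\sin\theta\le\sin\theta$.
Therefore
\begin{equation}\label{eq:band}
\E\ip{\gb}{\ws-\bw}\ \ge\ 2\kappa\|\bw^\perp\|-2\sigma .
\end{equation}

For the unfiltered term, write $\ws-\bw=(1-\ip{\bw}{\ws})\,\ws-\bw^\perp$. The coefficient of
$\ws$ is nonnegative, and $\E|\ip{\bw^\perp}{\bx}|\le\|\bw^\perp\|$ by isotropy. So
Claim~\ref{clm:basic}(b) gives
\begin{equation}\label{eq:plain}
\E\ip{y\bx}{\ws-\bw}\ \ge\ \mu\,(1-\ip{\bw}{\ws})-\|\bw^\perp\| .
\end{equation}
Adding $\kappa$ times~\eqref{eq:plain} to~\eqref{eq:band} proves the lemma.
\end{proof}

\section{Main Algorithmic Result: Proof of Theorem~\ref{thm:main}}

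Theorem~\ref{thm:main} is contained in the following statement.

\begin{theorem}\label{thm:detailed}
Algorithm~\ref{alg:main} draws
\[
m=O\!\left(\Big(\frac UR\Big)^{12}\,\frac{t(\eps/2)^8}{(1-2\eta)^{8}}\cdot\frac{d}{\eps^4}\right)
\]
examples, performs $O(md)$ arithmetic operations, and with probability at least $9/10$
returns $\bar\bw$ with $\err(\bar\bw)\le\eps$. For any $\delta\in(0,1)$, success probability
$1-\delta$ is achieved with $K=\lceil4\ln(1/\delta)\rceil$ runs and $O(K^2d)$ further
operations.
\end{theorem}

\begin{algorithm}[H]
\caption{Averaged Perceptron with a band step and an unfiltered step}\label{alg:main}
\begin{algorithmic}[1]
\State $\alpha\gets\min\{\eps/(12U\tau^2),\ \mu/2\}$, \quad $\sigma\gets\kappa\alpha/40$
\Comment{target potential, band width}
\State $n\gets\lceil1/(R\sigma)\rceil$, \quad $T\gets\lceil nd/\sigma^2\rceil$, \quad
$\lambda\gets\sigma/(2nd)$
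\State $\bw_1\gets\mathbf0$
\For{$k=1,\dots,T$}
\State $\bw_{k+1}\gets$ projection of $\bw_k+\lambda\,\bg(\bw_k)$ onto the unit ball
\Comment{$\bg$ as in~\eqref{eq:update}}
\EndFor
\State \textbf{return} $\bar\bw=\frac1T\sum_{k=1}^T\bw_k$
\end{algorithmic}
\end{algorithm}

The proof is the classical analysis of averaged stochastic subgradient descent, followed
by the classical majority argument for boosting confidence; see~\cite{NY83}.

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
By~\eqref{eq:params} we have $\alpha\le1$, and so
$\sigma\le R/(320U)\le\min\{R/2,\,1/R,\,1\}$. In particular, Lemma~\ref{lem:structural}
applies.

\emph{Accuracy.}
Since $\|\bg(\bw)\|\le2\max_i\|\bx^{(i)}\|$, isotropy gives $\E\|\bg(\bw)\|^2\le4nd$.
Projection onto the ball does not increase the distance to $\ws$. Expanding the square and
applying Lemma~\ref{lem:structural} conditionally on $\bw_k$, we get
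\[
\E\|\bw_{k+1}-\ws\|^2\ \le\ \E\|\bw_k-\ws\|^2
-2\lambda\big(\kappa\,\E\Psi(\bw_k)-2\sigma\big)+4\lambda^2nd .
\]
Sum over $k$, and use $\|\bw_1-\ws\|=1$ and the convexity of $\Psi$:
\[
\kappa\,\E\Psi(\bar\bw)\ \le\ 2\sigma+\frac1{2\lambda T}+2\lambda nd\ \le\ 4\sigma
=\frac{\kappa\alpha}{10}.
\]
As $\Psi\ge0$ on the ball, Markov's inequality gives $\Psi(\bar\bw)\le\alpha$ with probability
at least $9/10$. In that case $\|\bar\bw^\perp\|\le\alpha$ and
$\ip{\bar\bw}{\ws}\ge1-\alpha/\mu\ge1/2$, so
\begin{equation}\label{eq:angle}
\theta(\bar\bw,\ws)\ \le\ \tan\theta(\bar\bw,\ws)\ \le\ 2\alpha .
\end{equation}
By Claim~\ref{clm:basic}(a), even an angle of $6\alpha$ implies error at most $\eps$.

\emph{Cost.}
Each example takes $O(d)$ operations. The number of examples is
\[
m=nT\ \le\ \frac{8d}{R^2\sigma^4}
=O\!\left(\frac{d\,U^8}{R^6b^4}\Big(\frac{\tau^8}{\eps^4}+\frac{\tau^4}{b^4}\Big)\right).
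\]
This gives the stated bound, because~\eqref{eq:params} implies
$\tau^4\le(2\pi U)^2\tau^8$ and $U^8/R^6\le U^{10}/R^6\le(U/R)^{12}$.

\emph{Confidence.}
By Hoeffding's inequality, more than half of $K$ independent runs satisfy~\eqref{eq:angle},
except with probability $e^{-2(2/5)^2K}\le\delta$. Suppose this happens, and return any
nonzero output that is within angle $4\alpha$ of more than half of the outputs, counting
itself. Every successful output qualifies. Every output that qualifies is within angle
$4\alpha$ of a successful one, hence within angle $6\alpha$ of $\ws$, and so has error at
most $\eps$.
\end{proof}

\end{document}
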